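\documentclass{article}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\hf}{\widehat{F}_X}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sel}{\mathsf{Sel}}
\newcommand{\Drop}{\mathsf{Drop}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Enc}{\mathsf{Enc}}
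\newcommand{\PRG}{\mathsf{PRG}}
\newcommand{\PRF}{\mathsf{PRF}}
\newcommand{\Ver}{\mathsf{Check}}
\newcommand{\Nxt}{\mathsf{Next}}
\newcommand{\ct}{\mathsf{ct}}
\newcommand{\tg}{\mathsf{tag}}

\title{Making the Gradients Small Privately Takes Time:\\ Tight Hardness for Differentially Private Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, under cryptographic assumptions, the best rate at which an efficient differentially private algorithm can find stationary points of a smooth non-convex empirical loss. With $n$ records in dimension $d$, DP-SPIDER reaches gradient norm $\widetilde O((\sqrt d/\eps n)^{2/3})$ in polynomial time. Lowy, Ullman and Wright reached $\widetilde O(d^{2/3}/\eps n)$ in exponential time and asked whether an efficient algorithm can also improve on DP-SPIDER. We show that none can. Assume sub-exponentially secure indistinguishability obfuscation and sub-exponential hardness of DDH and PPAD. Then every private algorithm running in time $T\ge n$ has worst-case error at least $(\sqrt d/\eps n)^{2/3}/\operatorname{polylog}T$, in every dimension from $\operatorname{polylog}T$ to $(\eps n)^2$. This is not an oracle bound: the algorithm receives the code of the loss and all the records, and only its final output has to be private. It follows that private non-convex optimization has a polynomial computational--statistical gap, although the non-private problem is solved by gradient descent. The same lower bound holds for population losses.
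\end{abstract}

\section{Introduction}
Differential privacy (DP) \citep{DMNS} limits what a trained model can reveal about any one training record. For convex losses, its cost in accuracy is known and polynomial-time algorithms are optimal \citep{BST,ABG}. Most models are trained on non-convex losses, where the cost is not known.

The usual goal for a smooth non-convex function $g$ is an \emph{$\alpha$-stationary point}: a point $w$ with $\|\nabla g(w)\|\le\alpha$. Its main attraction is tractability. Gradient descent finds such a point in $O(\alpha^{-2})$ steps, whatever the shape of $g$. We ask how much of this tractability survives under privacy.

\paragraph{Stationary Points of Empirical Loss Functions.}
Let $\hf(w)=\frac1n\sum_{i}f(w,x_i)$, where each $f(\cdot,x)$ is $1$-Lipschitz and $1$-smooth and $\hf$ has a minimizer in the unit ball. For convex losses the optimal $(\eps,\delta)$-DP rate is $\widetilde\Theta(\sqrt d/\eps n)$ \citep{ABG}. For non-convex losses, \citet{ABG} and \citet{TC} obtained $\widetilde O((\sqrt d/\eps n)^{2/3})$ by variance reduction. \citet{LUW} then showed that this rate is not optimal. A warm start from the exponential mechanism gives $\widetilde O(d^{2/3}/\eps n)$, which is better when $d<\eps n$. Their warm start takes time exponential in $d$. They conjectured that the convex rate is attainable, and they left the following question open.

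\begin{center}
\fbox{\parbox{0.72\linewidth}{\textbf{Question 1.} Can a computationally efficient DP algorithm beat the rate $(\sqrt d/\eps n)^{2/3}$ on smooth non-convex losses?}}
\end{center}

\paragraph{Contribution 1.} Under the cryptographic Assumption~\ref{ass}, the answer is no. Every $(\eps,1/n^2)$-DP algorithm running in time $T\ge n$ has, on some instance,
\[
\E\|\nabla\hf(w)\|\ \ge\ \frac{1}{\log^C T}\Big(\frac{\sqrt d}{\eps n}\Big)^{2/3},\qquad\text{whenever }\log^CT\le d\le(\eps n)^2
\]
(Theorem~\ref{thm:main}). Thus DP-SPIDER \citep{ABG} is optimal among polynomial-time algorithms, up to logarithms, simultaneously in $n$, $d$ and $\eps$. The algorithm may inspect the program that computes the loss, treat each record differently, and keep all its intermediate computations secret.

\paragraph{Contribution 2.} Together with the upper bound of \citet{LUW}, this gives a gap of $(\eps n/d)^{1/3}$ between efficient and inefficient private algorithms. When $d$ and $\eps n/d$ are both $n^{\Omega(1)}$, attaining their rate takes time $\exp(n^{\Omega(1)})$ (Corollary~\ref{cor:gap}). Some assumption is needed for such a statement. Their algorithm runs in polynomial space, so an unconditional proof would separate $\mathsf P$ from $\mathsf{PSPACE}$.

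\paragraph{Stationary Points of Population Loss Functions.}
For $F(w)=\E_{x\sim\mathcal P}f(w,x)$ and $n$ independent samples, the optimal convex rate is $\widetilde\Theta(1/\sqrt n+\sqrt d/\eps n)$ \citep{ABG}. The conjecture of \citet{LUW} covers this setting too.

\paragraph{Contribution 3.} Our lower bound holds for population losses (Corollary~\ref{cor:pop}). It exceeds the convex rate when $\eps^2\sqrt n\ll d\ll(\eps n)^2$. So in both settings the conjecture fails for efficient algorithms.

\medskip
Table~\ref{tab} summarizes the empirical rates. We do not determine the rate for algorithms with unlimited time.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
Convex & $\sqrt d/\eps n$ & $\sqrt d/\eps n$\\
Non-convex, unlimited time & $\min\{d^{2/3}/\eps n,\ (\sqrt d/\eps n)^{2/3}\}$ & $\sqrt d/\eps n$\\
Non-convex, polynomial time & $(\sqrt d/\eps n)^{2/3}$ & $(\sqrt d/\eps n)^{2/3}$ (Theorem~\ref{thm:main})\\
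\bottomrule
\end{tabular}
\caption{Rates for empirical losses, without logarithms. The bound $d^{2/3}/\eps n$ is from \citet{LUW}, and the other earlier bounds are from \citet{ABG}. The new bound uses Assumption~\ref{ass}.}
\label{tab}
\end{table}

\subsection{Our Approach}
A descent with slope $\alpha$ can travel a distance $K\approx1/\alpha$. If each unit of distance requires $d$ new bits from a group of $\alpha n$ people, then fingerprinting codes \citep{BUV} suggest that privacy needs $\eps\alpha n\gtrsim\sqrt{Kd}$. This is the rate we want. Two obstacles stand in the way.

First, the algorithm releases only the endpoint of the descent. A point in $\R^d$, known to accuracy $\alpha$, cannot hold $Kd$ bits. We therefore make the descent carry a short certificate, which can be extended by one step only with a token held by somebody in the data set. The certificate accumulates an encryption of the fingerprinting score of one secretly chosen person. An efficient algorithm can neither forge a certificate nor tell whose score it contains.

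Second, a descent that chooses between two discrete certificates has a saddle point between the two options, and a saddle point is stationary. Keeping several certificates at once helps, because an undecided choice spoils only one of them. But the number of certificates then grows at each step, and reducing it continuously runs into Brouwer's theorem. Our solution is a continuous reduction that fails only at the fixed points of a computationally hard map. The unwanted stationary points still exist, but no efficient algorithm finds them.

\subsection{Roadmap}
Section~\ref{sec:prelim} states the model and assumptions. Section~\ref{sec:compile} turns any chain of certificates into a smooth loss, and Section~\ref{sec:chain} builds the chain. Sections~\ref{sec:erm} and~\ref{sec:pop} prove the lower bounds for empirical and population losses. Appendix~\ref{app:related} discusses earlier work and the origins of our tools.

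\section{Preliminaries}\label{sec:prelim}

\paragraph{Model and Notation.}
A function is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz. Norms are Euclidean unless marked otherwise.

\begin{definition}[Instance]
An \emph{instance} is a program for a loss $f:\R^d\times\mathcal X\to\R$ together with a data set $X\in\mathcal X^n$, such that:
\begin{enumerate}
\item the program computes $f$ and $\nabla f$ exactly at rational points, in time polynomial in its length and that of its input;
\item $f(\cdot,x)$ is $1$-Lipschitz and $1$-smooth for every $x\in\mathcal X$;
\item $\hf$ has a global minimizer of norm at most $1$.
\end{enumerate}
Its \emph{size} is the total bit length of the program and the data.
\end{definition}

An algorithm receives an instance and outputs a rational vector. It \emph{runs in time $T$} if it is computed by a randomized circuit of size $T$. We write $\sigma$ for the $C^2$ step function that equals $0$ on $(-\infty,0]$, equals $6v^5-15v^4+10v^3$ on $[0,1]$, and equals $1$ on $[1,\infty)$. It satisfies $0\le\sigma'\le2$, and $\sigma'\ge1/2$ on $[1/6,5/6]$. We set $\sgn 0=1$.

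\paragraph{Differential Privacy.}
\begin{definition}[\citealp{DMNS}]
An algorithm $\alg$ is \emph{$(\eps,\delta)$-DP} if, for each fixed loss program, all $X,X'$ that differ in one record, and all events $E$, we have $\pr(\alg(X)\in E)\le e^\eps\,\pr(\alg(X')\in E)+\delta$.
\end{definition}
Let $S$ and $S'$ be the values of one function with range $[-B,B]$ at $\alg(X)$ and $\alg(X')$. Applying the definition to the positive and negative parts gives, for $\eps\le1$,
\begin{equation}\label{eq:dp}
\E S\le\E S'+2\eps\,\E|S'|+2\delta B.
\end{equation}

\paragraph{A Hard Fixed-Point Problem.}
A \textsc{Pure-Circuit} has $r$ nodes, each the output of exactly one gate. A \emph{solution} gives each node a value in $\{0,1,\bot\}$ subject to two rules. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$. A PURIFY gate has one input and two outputs; at least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$. Finding a solution is PPAD-complete \citep{DFHM}.

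Define $g:\R^r\to[0,1]^r$ as follows. The output of a NOR gate with inputs $i,i'$ gets $1-\sigma(2v_i+2v_{i'}-1/2)$. The outputs of a PURIFY gate with input $i$ get $\sigma(4v_i-1)$ and $\sigma(4v_i-2)$. Suppose that
\begin{equation}\label{eq:fix}
\|v-g(v)\|_\infty\le1/10.
\end{equation}
Give node $i$ the value $g_i(v)$ if this is $0$ or $1$, and $\bot$ otherwise. Both rules then hold, so any such $v$ yields a solution.

\paragraph{Cryptographic Assumptions.}
Two distributions are \emph{$\lambda$-indistinguishable} if no circuit of size $2^\lambda$ distinguishes them with advantage more than $2^{-\lambda}$.

\begin{assumption}\label{ass}
The following hold for all large $\lambda$.
\begin{enumerate}
\item \emph{Obfuscation.} A randomized algorithm maps any circuit $P$, in time $\operatorname{poly}(\lambda,|P|)$, to a circuit computing the same function. Its outputs on two equivalent circuits of equal size are $\lambda$-indistinguishable.
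\item \emph{DDH.} There is a group of prime order greater than $2^\lambda$, with generator $\mathsf g$, in which $(\mathsf g^a,\mathsf g^b,\mathsf g^{ab})$ for uniform $a,b$ is $\lambda$-indistinguishable from a uniform triple. Elements have unique encodings, and membership tests and group operations take time $\operatorname{poly}(\lambda)$.
\item \emph{PPAD.} For some $r=\operatorname{poly}(\lambda)$, no circuit of size $2^\lambda$ solves every \textsc{Pure-Circuit} with $r$ nodes.
\end{enumerate}
\end{assumption}

These are the usual sub-exponential assumptions, after a polynomial change of security parameter. \citet{JLS} construct obfuscation from well-studied assumptions. Part 3 asks only for worst-case hardness, and \citet{BPR} derive hardness of PPAD from obfuscation and one-way functions.

Part 2 gives two further tools. One is ElGamal encryption, $\Enc_{pk}(v;\tau)=(\mathsf g^\tau,pk^\tau\mathsf g^v)$. Multiplying ciphertexts adds their plaintexts, and the secret key recovers $\mathsf g^v$. The other is a one-way function. From it one gets, at any security level, a length-doubling pseudorandom generator \citep{HILL} and a \emph{puncturable} pseudorandom function \citep[see][]{SW}. Puncturable means that for each input $\omega$ there is a key that evaluates the function at all other inputs, and given which the value at $\omega$ is indistinguishable from uniform.

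\section{From Certificate Chains to Smooth Losses}\label{sec:compile}
The results of this section are unconditional.

\begin{definition}[Chain]
A \emph{chain} of height $K$ and width $b$ consists of a map $\lev:\{\pm1\}^b\to\{0,\dots,K\}$, a string $c_0$ of level $0$, \emph{tokens} $\tau_{t,a}\in\{\pm1\}^b$ for $t\in[K]$ and $a\in\{\pm1\}$, and a map $\ext$ such that
\[
\lev(c)=t-1\quad\Longrightarrow\quad\lev\big(\ext(c,a,\tau_{t,a})\big)=t .
\]
Its \emph{public description} consists of $c_0$ and circuits for $\lev$, for $\ext$, and for the test ``$\tau=\tau_{t,a}$''.
\end{definition}

A person with a row $x\in\{\pm1\}^K$ will hold the tokens $\tau_{t,x_t}$. Call a quantity \emph{tame} if it is bounded by a fixed polynomial in $b+r$. In particular, the bound does not depend on $K$.

\begin{theorem}[Chains to Losses]\label{thm:compile}
Given a chain and a \textsc{Pure-Circuit} with $r$ nodes, there are tame integers $d_0,\Lambda$, depending only on $b$ and $r$, and functions $G,q_x:\R^{d_0}\to\R$ for $x\in\{\pm1\}^K$, with the following properties.
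\begin{enumerate}
\item[(a)] $G$ and $\nabla G$ can be evaluated exactly from the public description and the \textsc{Pure-Circuit}, in time polynomial in $K$ and the input length. So can $q_x$ and $\nabla q_x$, given also $x$ and the tokens $\tau_{t,x_t}$.
\item[(b)] $G+\vartheta q_x$ is $\Lambda$-Lipschitz and $\Lambda$-smooth for every $\vartheta\in[0,1]$.
\item[(c)] For any rows $x^1,\dots,x^N$, the function $\Psi=G+\frac1{KN}\sum_iq_{x^i}$ has a global minimizer of norm at most $\Lambda$.
\item[(d)] A polynomial-time \emph{decoder}, which uses only the public description and the \textsc{Pure-Circuit}, maps every point with $\|\nabla\Psi\|\le1/(\Lambda K)$ to a string of level $K$ or to a solution of the \textsc{Pure-Circuit}.
\end{enumerate}
\end{theorem}

\paragraph{Lists and Heights.}
A \emph{list} $\LL$ is a sequence of entries $(c_i,\pi_i,\tilde\pi_i)$. Here $c_i\in\{\pm1\}^b$, and the weights $\pi_i,\tilde\pi_i\in[0,1]$ satisfy $\tilde\pi_i=1$ whenever $\pi_i>0$. The \emph{height} of the list is
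\[
H(\LL)=\sum_{t=1}^K\Big(1-\prod_{i:\ \lev(c_i)\ge t}(1-\pi_i)\Big).
\]
It is nondecreasing in each $\pi_i$. It is at least the level of any entry with $\pi_i=1$. It is at most the largest level of an entry with $\pi_i>0$, and it is $0$ if there is no such entry.

A \emph{register} is a vector $z\in\R^b$. Put $s(z)=\prod_{e=1}^b\sigma(2|z_e|-1)$ and $\tilde s(z)=s(2z)$. If $s(z)>0$, all coordinates exceed $1/2$ in absolute value, so $\tilde s(z)=1$. We identify a tuple of registers $(z_i)$ with the list of entries $(\sgn z_i,s(z_i),\tilde s(z_i))$. A register in $\{\pm1\}^b$ has both weights equal to $1$.

\paragraph{Continuous Selection.}
Let $\LL$ have $p$ entries. Write $i'\succ i$ if $(\lev(c_{i'}),i')$ is lexicographically larger than $(\lev(c_i),i)$, and put
\[
\xi_i=\tilde\pi_i\prod_{i'\succ i}(1-\tilde\pi_{i'}).
\]
For $\omega\in[0,1]^p$ with partial sums $W_i=\omega_1+\dots+\omega_i$, let $Q_{p'}(\omega)$ be the tuple of $p'$ registers
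\begin{equation}\label{eq:quantile}
\sum_{i=1}^p\big[\sigma(p'W_i-j+1)-\sigma(p'W_{i-1}-j+1)\big]\,c_i,\qquad j=1,\dots,p'.
\end{equation}
The coefficients are nonnegative and sum to at most $1$, so these registers lie in $[-1,1]^b$. Define $\Sel(\LL)=Q_p(\xi)$.

If $p>r$, let $v=r(\xi_1,\dots,\xi_r)$. Let $\gamma\in\R^p$ be the probability vector with $\gamma_i=g_i(v)/r$ for $i\le r$ and the remaining mass on coordinate $r+1$. Define
\[
\Drop(\LL)=Q_{p-1}(\omega),\qquad\text{where }\ \omega_i=\sigma\big(10rp\,(\xi_i-\gamma_i)\big).
\]

\begin{lemma}\label{lem:select}
We have $H(\Sel(\LL))\ge H(\LL)$. If $p>r$, then $H(\Drop(\LL))\ge H(\LL)$ or $v$ satisfies \eqref{eq:fix}.
\end{lemma}
\begin{proof}
We may assume that some $\pi_i>0$. Then $\sum_i\xi_i=1-\prod_i(1-\tilde\pi_i)=1$. If $\xi_i>0$, no $i'\succ i$ has $\pi_{i'}>0$, and hence $\lev(c_i)\ge H(\LL)$. It therefore suffices to find an output register that equals some $c_i$ with $\xi_i>0$.

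Suppose that $\omega$ has at most $p'$ nonzero entries and that $W_p\ge1$. Then the $W_i$ take at most $p'-1$ distinct values in $(0,1)$. So one of the $p'$ intervals $(\frac{j-1}{p'},\frac j{p'})$ contains none of them. For this $j$ there is an $i$ with $W_{i-1}\le\frac{j-1}{p'}$ and $W_i\ge\frac j{p'}$. Register $j$ in \eqref{eq:quantile} equals $c_i$, and $\omega_i>0$. Taking $\omega=\xi$ proves the first claim.

For $\Drop$, the numbers $\xi_i-\gamma_i$ sum to zero, so at most $p-1$ of the $\omega_i$ are nonzero. Also $\omega_i>0$ implies $\xi_i>0$. If some $\xi_i-\gamma_i\ge1/(10rp)$, then $W_p\ge1$ and the previous paragraph applies. Otherwise, because they sum to zero, all these numbers are at most $1/(10r)$ in absolute value. This gives \eqref{eq:fix}.
\end{proof}

\paragraph{The Cycle.}
The variables of $G$ are a clock $\theta\in\R$ and blocks $Z=(Z_0,\dots,Z_{\Phi-1})$, where $\Phi=2r+5$. Let $d_0$ be their total dimension, and write $Z_\Phi=Z_0$.
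\begin{itemize}
\item $Z_0=(z_1,\dots,z_r)$ has $r$ registers. We also set $z_0=c_0$, a constant, and $t_i=\lev(\sgn z_i)$.
\item $Z_1=(y_{i,a})$ has one register for each $0\le i\le r$ and $a\in\{\pm1\}$. It will receive tokens.
\item $Z_\phi$ has $3r+5-\phi$ registers for $2\le\phi\le\Phi$.
\end{itemize}
Let $\LL^+(Z_0,Z_1)$ be the following list of length $3r+3$. It contains the entries of $z_0,\dots,z_r$. For each $(i,a)$ it also contains
\[
\big(\ext(\sgn z_i,a,\sgn y_{i,a}),\ s(z_i)s(y_{i,a}),\ \tilde s(z_i)\tilde s(y_{i,a})\big)
\]
if $t_i<K$ and $\sgn y_{i,a}=\tau_{t_i+1,a}$, and the entry $(c_0,0,0)$ otherwise. Define heights and targets by
\[
H_1=H(\LL^+),\qquad H_\phi=H(Z_\phi)\ \ (\phi\ne1),\qquad R_2=\Sel(\LL^+),\qquad R_\phi=\Drop(Z_{\phi-1})\ \ (3\le\phi\le\Phi).
\]
For $\phi\ge2$, the target $R_\phi$ has the shape of $Z_\phi$, and neither $R_\phi$ nor $H_{\phi-1}$ depends on $Z_\phi$. One turn of the cycle reads tokens, extends the certificates, and drops registers until $r$ remain.

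\begin{lemma}\label{lem:tame}
Each $H_\phi/K$ and each $R_\phi$ is $C^2$, with tame bounds on its first two derivatives.
\end{lemma}
\begin{proof}
Fix a point and an entry. If no register defining the entry has a zero coordinate, then the entry's string and the outcome of its token test are constant nearby. Otherwise both its weights vanish nearby. In that case $\xi_i=\omega_i=0$, and its string has no effect on $H$, $\Sel$ or $\Drop$. So near every point we may treat all strings and levels as constants. Each coordinate of $R_\phi$ is then a constant-depth formula in $\sigma$, affine maps with tame coefficients, and products of $[0,1]$-valued factors, all with tame fan-in. The function $H_\phi/K$ is an average of $K$ such formulas. The chain rule gives the bounds.
\end{proof}

\paragraph{The Loss.}
Fix a tame integer $M\ge1$ such that every $H_\phi/K$ is $(M/2)$-Lipschitz and $M$-smooth. The functions $G$ and $q_x$ have period $3\Phi$ in $\theta$. In \emph{phase} $\phi\in[\Phi]$ we have $\theta=3(\phi-1)+u$ with $u\in[0,3]$. Put $\chi(u)=\sigma(u)-\sigma(u-2)$. This rises from $0$ to $1$ on $[0,1]$, stays at $1$ on $[1,2]$, and returns to $0$ on $[2,3]$.

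Each coordinate $\zeta$ of $Z$ has an allowed interval $[\zeta^-,\zeta^+]$. It is $[-1,1]$, unless $\phi\ge2$ and $\zeta$ belongs to $Z_\phi$. In that case $\zeta^\pm=\chi\varrho\pm(1-\chi)$, where $\varrho\in[-1,1]$ is the matching coordinate of $R_\phi$. Let $\psi(0)=0$ and $\psi'(v)=\min\{\max\{v,0\},1\}$, and put
\[
\Pen=\sum_\zeta\big[\psi(\zeta-\zeta^+)+\psi(\zeta^--\zeta)\big].
\]
In phase $\phi$, define
\begin{equation}\label{eq:G}
G=-\frac{(1-\sigma(u-1))H_{\phi-1}+\sigma(u-1)H_\phi}{K}+\frac1K\Big(\sigma(\theta-1)-\frac{\theta}{3\Phi}\Big)+M\cdot\Pen .
\end{equation}
The function $q_x$ vanishes outside phase $1$. In phase $1$, writing $a_i=x_{t_i+1}$,
\begin{equation}\label{eq:q}
q_x=-\frac{\chi(u)}{24\Phi d_0}\sum_{0\le i\le r:\ t_i<K}\tilde s(z_i)\sum_{e=1}^b\sigma\Big(\frac{3+(\tau_{t_i+1,a_i})_e\,(y_{i,a_i})_e}{6}\Big).
\end{equation}
So each person pushes the registers of $Z_1$ toward the tokens that they hold.

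\begin{proof}[Proof of Theorem~\ref{thm:compile}]
Part (a) is clear from the formulas. Values and first derivatives agree where two phases meet, including at $\theta=0$ and $\theta=3\Phi$. Lemma~\ref{lem:tame}, whose argument also applies to $q_x$, then gives (b). For (c), the terms of $\Psi$ other than the penalty sum to at most $3$ in absolute value. The penalty vanishes at the origin and is at least $\|Z\|_\infty-2$. Hence there is a minimizer with $\theta\in[0,3\Phi]$ and $\|Z\|_\infty\le8$.

For (d), the decoder checks whether some $t_i=K$. If not, it checks whether one of the vectors $v$ used in $R_3,\dots,R_\Phi$ satisfies \eqref{eq:fix}. Suppose that both checks fail at a point where
\[
\|\nabla\Psi\|\le\alpha:=\frac1{600\Phi d_0K}.
\]
By Lemma~\ref{lem:select}, $H(R_\phi)\ge H_{\phi-1}$ for all $\phi\ge2$. We will show that
\begin{equation}\label{eq:clock}
K\,\partial_\theta\Psi\le-\frac1{3\Phi}+\frac1{12\Phi},
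\end{equation}
which contradicts $\|\nabla\Psi\|\le\alpha$. Part (d) then holds for any $\Lambda\ge600\Phi d_0$.

\emph{Phase $\phi\ge2$, with $u\notin[1,2]$.} Here $K\partial_\theta\Psi=-\frac1{3\Phi}+KM\chi'(u)\,\partial_\chi\Pen$, where
\[
\partial_\chi\Pen=\sum_{\zeta\in Z_\phi}\big[\psi'(\zeta-\zeta^+)(1-\varrho)+\psi'(\zeta^--\zeta)(1+\varrho)\big].
\]
At most one of the two terms is nonzero for each $\zeta$, so $0\le\partial_\chi\Pen\le2\|\nabla_{Z_\phi}\Pen\|_1$. If $u>2$, then $\chi'\le0$ and \eqref{eq:clock} follows. If $u<1$, then $\nabla_{Z_\phi}\Psi=M\nabla_{Z_\phi}\Pen$. The last term of $K\partial_\theta\Psi$ is therefore at most $4K\sqrt{d_0}\,\alpha\le1/(12\Phi)$.

\emph{Phase $\phi\ge2$, with $u\in[1,2]$.} Here $K\partial_\theta\Psi=-\frac1{3\Phi}-\sigma'(u-1)(H_\phi-H_{\phi-1})$. Put $h=\nabla_{Z_\phi}H_\phi/K$, $\varsigma=\sigma(u-1)$ and $\nu=\nabla_{Z_\phi}\Psi$. Since $\chi=1$, the vector $\nabla_{Z_\phi}\Pen$ is $Z_\phi-R_\phi$ with each coordinate clipped to $[-1,1]$. It equals $(\varsigma h+\nu)/M$, whose norm is less than $1$. So no coordinate is clipped, and $Z_\phi-R_\phi=(\varsigma h+\nu)/M$. By smoothness,
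\[
\frac{H(R_\phi)-H_\phi}{K}\le\frac{-\langle h,\varsigma h+\nu\rangle+\frac12\|\varsigma h+\nu\|^2}{M}\le\frac{(\varsigma^2-\varsigma)\|h\|^2+\|h\|\alpha+\alpha^2}{M}\le\alpha .
\]
Hence $H_\phi-H_{\phi-1}\ge-K\alpha$, and \eqref{eq:clock} follows because $2K\alpha\le1/(12\Phi)$.

\emph{Phase $1$.} The penalty does not depend on $\theta$, and $|\partial_\theta q_x|\le1/(12\Phi)$. Thus
\[
K\partial_\theta\Psi\le-\frac1{3\Phi}+\frac1{12\Phi}-\sigma'(u-1)\,(H_1-H_0-1).
\]
It remains to show that $H_1\ge H_0+1$ when $u\in[1,2]$, where $\chi=1$. Fix $0\le i\le r$ with $s(z_i)>0$, so that $\tilde s(z_i)=1$. Let $a$ be a sign that at least half the rows have in position $t_i+1$, and write $\tau=\tau_{t_i+1,a}$ and $y=y_{i,a}$. The first weight of entry $(i,a)$ in $\LL^+$ equals $s(z_i)\prod_e\sigma(2\tau_ey_e-1)$. So $H_1$ is nondecreasing in each variable $\tau_ey_e$.

Suppose that $\tau_ey_e\le1$ for some $e$. Then every term of $\Psi$ has nonpositive derivative in $\tau_ey_e$. If $\tau_ey_e\le-2$, the penalty contributes $-M$. Otherwise the rows with sign $a$ contribute at most
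\[
-\frac1{2K}\cdot\frac1{24\Phi d_0}\cdot\frac16\cdot\frac12<-\alpha .
\]
Both cases are impossible. Hence $\tau_ey_e>1$ for all $e$, and $\LL^+$ has an entry of level $t_i+1$ and first weight $s(z_i)$. This holds for every $i$ with $s(z_i)>0$, including $i=0$, whose weight is $1$. Since no $t_i$ equals $K$,
\[
H_1\ge1+\sum_{t=2}^K\Big(1-\prod_{i\ge1:\ t_i\ge t-1}(1-s(z_i))\Big)=1+H_0.\qedhere
\]
\end{proof}

\section{Chains That Record Hidden Scores}\label{sec:chain}
We build $k$ chains of height $K$. A \emph{column} is a pair $\ell=(j,t)\in[k]\times[K]$, and there are $m=kK$ columns. Throughout this section $k,K,N,\lambda\le n^{O(1)}$ and $\lambda=\lceil C_1\log T\rceil$, where $T\ge n$ and $C_1$ is a sufficiently large constant. The exponents in $n^{O(1)}$ and $T^{O(1)}$ do not depend on $C_1$.

\paragraph{Construction.}
The input is three \emph{probes} $v^1,v^2,v^3\in\mathbb Z^m$, with entries at most $N+1$ in absolute value. Sample four independent ElGamal key pairs $(pk_\iota,sk_\iota)$, $0\le\iota\le3$. For each column $\ell$ and sign $a$, sample a uniform exponent $\tau_{\ell,a}$, and put
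\[
L_{\ell,a}=\Enc_{pk_0}(0;\tau_{\ell,a}),\qquad E_\ell=\big(\Enc_{pk_1}(v^1_\ell),\Enc_{pk_2}(v^2_\ell),\Enc_{pk_3}(v^3_\ell)\big).
\]
The \emph{lock} $L_{\ell,a}$ gives a public test for the token, since $\tau_{\ell,a}$ is the only exponent $\tau$ with $\Enc_{pk_0}(0;\tau)=L_{\ell,a}$. We say that this exponent \emph{opens} the lock.

Let $b_0=\operatorname{poly}(\lambda)$ be the bit length of a triple of ciphertexts. Take a generator $\PRG$ and a random puncturable function $\PRF$, both at security level $\lambda'=2\lambda+b_0$. Obfuscate a circuit with the following two modes, padded to size $n^{O(1)}$ as Appendix~\ref{app:sound} requires.
\begin{itemize}
\item $\Ver(t,j,\ct,\tg)$ rejects unless $0\le t\le K$, $j\in[k]$, and $\ct$ is a triple of ciphertexts. For $t=0$, it accepts if $\ct$ is the identity. For $t\ge1$, it accepts if $\PRG(\tg)=\PRG(\PRF(t,j,\ct))$.
\item $\Nxt(t,j,\ct,\tg,a,\tau)$ fails unless $\Ver(t-1,j,\ct,\tg)$ accepts and $\tau$ opens $L_{(j,t),a}$. Otherwise it outputs $\big(t,\ct',\PRF(t,j,\ct')\big)$, where $\ct'=\ct\cdot E_{(j,t)}^{\,a}$.
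\end{itemize}
The strings of chain $j$ encode triples $(t,\ct,\tg)$. Such a string has level $t$ if $\Ver(t,j,\ct,\tg)$ accepts, and every other string has level $0$. The string $c_0$ has $t=0$ and the identity ciphertext. The map $\ext$ replaces any string of level $0$ by $c_0$ and then calls $\Nxt$. After padding strings and tokens to a common length, this is a chain of width $b=\operatorname{poly}(\lambda)$. The public descriptions consist of $pk_0$, the locks, and the obfuscated circuit.

\paragraph{What a Finished Certificate Reveals.}
Fix a matrix $X\in\{\pm1\}^{N\times m}$ and three probes. Sample the chains, and give a circuit of size $T^{O(1)}$ the public descriptions, $X$, and the tokens $\tau_{\ell,X_{i\ell}}$. Let $V_j\in\{0,1\}$ indicate that its $j$th output is a string of level $K$ in chain $j$.

If $V_j=1$, decrypt component $\iota$ of that string to an integer of absolute value at most $K(N+1)$, using $0$ if there is no such plaintext. The \emph{readout} $Y^\iota$ of probe $\iota$ is the sum of these integers over $j$. It always satisfies $|Y^\iota|\le m(N+1)$.

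\begin{lemma}\label{lem:probe}
The following hold with $\eta=n^{O(1)}2^{-\lambda}$.
\begin{enumerate}
\item[(a)] \emph{Consistency.} Except with probability $\eta$, there is an $a\in\{-1,0,1\}^m$ with $Y^\iota=\langle a,v^\iota\rangle$ for $\iota=1,2,3$. Moreover, $a_{(j,t)}=0$ if $V_j=0$, and otherwise $a_{(j,t)}$ occurs in column $(j,t)$ of $X$.
\item[(b)] \emph{Secrecy.} For each $j$, changing one probe changes the joint law of $V_j$ and the other two readouts by at most $\eta$ in total variation.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:sound}. Part (a) only asserts that $a$ exists. We never extract it, so we need no knowledge assumption.

\section{Tight Hardness for Non-Convex Empirical Losses}\label{sec:erm}

\begin{theorem}[First-Order Stationary Points for Non-Convex ERM]\label{thm:main}
Under Assumption~\ref{ass}, there is a constant $C$ for which the following holds. Let $T\ge n\ge C$, $0<\eps\le1$, $\delta\le1/n^2$, and $\log^CT\le d\le(\eps n)^2$. For every $(\eps,\delta)$-DP algorithm $\alg$ that runs in time $T$ on instances of size at most $n^C$, there is such an instance, with $n$ records in dimension $d$, on which
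\[
\E\|\nabla\hf(\alg(X))\|\ \ge\ \frac1{\log^CT}\Big(\frac{\sqrt d}{\eps n}\Big)^{2/3}.
\]
\end{theorem}

\begin{proof}
Take $\lambda$ and $b$ from Section~\ref{sec:chain}, $r$ from Assumption~\ref{ass}, and $d_0,\Lambda$ from Theorem~\ref{thm:compile}. All are $\operatorname{polylog}T$, so we may assume $\lambda^2d_0\le d$. Let $k$ be the largest perfect square with $kd_0\le d$, and set
\[
K=\Big\lceil\lambda^2d_0\big(\eps n/\sqrt d\big)^{2/3}\Big\rceil,\qquad N=\lceil n/K\rceil,\qquad m=kK.
\]
Then $\lambda,k,K\le n^3$ and $N\le n/8$. From $k\ge d/(4d_0)$ we get $K\sqrt m\ge\lambda\eps n$, and clearly $\sqrt m\ge\lambda$. Therefore
\begin{equation}\label{eq:long}
2\sqrt m\ge\lambda\eps N.
\end{equation}
Suppose that $\alg$ has expected error at most $1/(100\Lambda^3K)$ on every instance of size at most $n^C$. We derive a contradiction, which proves the theorem.

\paragraph{The instances.}
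Sample $k$ chains and fix a \textsc{Pure-Circuit}. Let $G_j$ and $q_{j,x}$ be the functions of Theorem~\ref{thm:compile} for chain $j$. A record is either a dummy, or a row $x\in\{\pm1\}^m$ with its tokens $\tau_{\ell,x_\ell}$. The function $q_{j,x}$ uses the $j$th part of the row, and it is zero for the dummy. For $w_1,\dots,w_k\in\R^{d_0}$, put
\[
f(w,x)=\frac1{\Lambda^3k}\sum_{j=1}^k\Big(G_j+\frac n{KN}\,q_{j,x}\Big)\big(\Lambda\sqrt k\,w_j\big).
\]
The loss ignores the other $d-kd_0$ coordinates. Since $n\le KN$, it is $1$-Lipschitz and $1$-smooth. We identify a matrix $X\in\{\pm1\}^{N\times m}$ with the data set made of its $N$ rows and $n-N$ dummies. Then
\[
\hf(w)=\frac1{\Lambda^3k}\sum_j\Psi_j\big(\Lambda\sqrt k\,w_j\big),\qquad\frac1k\sum_j\big\|\nabla\Psi_j\big(\Lambda\sqrt k\,w_j\big)\big\|\le\Lambda^2\|\nabla\hf(w)\|,
\]
with $\Psi_j$ as in Theorem~\ref{thm:compile}. So $\hf$ has a minimizer of norm at most $1$, and we have an instance of size $n^{O(1)}$.

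A \emph{run} samples the chains for given probes, executes $\alg$, and applies the decoder to each $\Lambda\sqrt k\,w_j$. Lemma~\ref{lem:probe} applies to it.

\paragraph{The data.}
Draw the columns of $X$ independently. Each has one of three equally likely types: all $+1$, all $-1$, or \emph{mixed}. In a mixed column, the number of $+1$ entries is uniform on $\{0,\dots,N\}$ and their positions are uniform.

Consider a run on this $X$ with all probes zero. For some \textsc{Pure-Circuit} with $r$ nodes, the probability that any decoder returns a solution is at most $1/100$. Otherwise we could repeat the run $\operatorname{poly}(r)$ times and fix its randomness by a union bound over the $2^{O(r\log r)}$ inputs. The resulting circuit would have size $T^{O(1)}\le2^\lambda$ and solve them all, contrary to Assumption~\ref{ass}. Fix such a \textsc{Pure-Circuit}. Theorem~\ref{thm:compile}(d) and Markov's inequality give
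\begin{equation}\label{eq:finish}
\frac1k\sum_j\pr(V_j=0)\le\frac1{100}+\Lambda^3K\,\E\|\nabla\hf(\alg(X))\|\le\frac1{50}.
\end{equation}

\paragraph{The score.}
Pick $i\in[N]$ uniformly and independently of $X$. Set $U_\ell=0$ if column $\ell$ is not mixed. If it is mixed and has $s$ entries $+1$ outside row $i$, let $U_\ell$ be an independent unbiased rounding, to an adjacent integer, of
\[
\frac{N+1}{s+1}\quad\text{if }X_{i\ell}=1,\qquad\qquad-\frac{N+1}{N-s}\quad\text{if }X_{i\ell}=-1.
\]
Let $\mathcal F$ denote $i$, the column types, and the rows other than $i$. In a mixed column, $s$ is uniform on $\{0,\dots,N-1\}$ and $\pr(X_{i\ell}=1\mid\mathcal F)=(s+1)/(N+1)$. So given $\mathcal F$, the $U_\ell$ are independent with mean zero. Also
\begin{equation}\label{eq:var}
\E U_\ell^2\le\frac13\Big(1+\frac{2(N+1)}N\sum_{s=1}^N\frac1s\Big)\le2(1+\ln n).
\end{equation}
Averaging over $i$ instead gives
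\begin{equation}\label{eq:fp}
\E[U_\ell\mid X,\ \ell\text{ is mixed}]=\frac{N+1}N\big(\mathbf 1[\text{column }\ell\text{ is all }{+1}]-\mathbf 1[\text{column }\ell\text{ is all }{-1}]\big).
\end{equation}
Obtain $X'$ from $X$ by resampling row $i$ conditionally on $\mathcal F$.

Number the columns $1,\dots,m$. Let $U^{\le\ell}$ be $U$ with the entries after $\ell$ set to zero. Let $S_\ell$ be the readout of $U^{\le\ell}$, used as probe $1$ if $\ell$ is odd and as probe $2$ if $\ell$ is even. Let $A_\ell$ be the readout of the $\ell$th standard basis vector, used as probe $3$. Primes denote runs on $X'$, with probes still built from $U$.

By Lemma~\ref{lem:probe}(a), the following hold except with probability $\eta$, in any run that uses the probes involved:
\begin{equation}\label{eq:local}
S_0=0,\qquad S_\ell=S_{\ell-1}+U_\ell A_\ell,\qquad|A_\ell|\le1 .
\end{equation}
The same holds with primes. Lemma~\ref{lem:probe}(b) applies for each fixed $(X,X',U)$. So we may compute any expectation below with the probes that it does not mention set to zero, at an additive cost of $n^{O(1)}\eta$. We use these two facts $O(m)$ times. For large $C_1$, the accumulated error in each estimate is at most $1/(100n)$, and $\approx$ denotes equality up to that error.

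\paragraph{When person $i$ is present.}
By \eqref{eq:local}, $\E S_m\approx\sum_\ell\E[U_\ell A_\ell]$. In the $\ell$th term, set probes $1$ and $2$ to zero. The run then depends on $i$, the types and $U$ only through $X$. A mixed column is all $+1$ with probability $1/(N+1)$, and likewise all $-1$. So \eqref{eq:fp} gives
\[
\E[U_\ell A_\ell]=\frac1{3N}\Big(\E[A_\ell\mid\text{column }\ell\text{ is all }{+1}]-\E[A_\ell\mid\text{column }\ell\text{ is all }{-1}]\Big).
\]
Let column $\ell$ belong to chain $j$. By Lemma~\ref{lem:probe}(a), except with probability $\eta$, we have $A_\ell=V_j$ on the first event and $A_\ell=-V_j$ on the second. Each event has probability at least $1/3$. So given either one, $V_j$ has mean at least $1-3\,\pr(V_j=0)$. Summing over $\ell$ and using \eqref{eq:finish},
\begin{equation}\label{eq:in}
\E S_m\ge\frac{2m}{3N}\Big(1-\frac3{50}\Big)-\frac1{100n}\ge\frac m{2N}.
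\end{equation}

\paragraph{When person $i$ is replaced.}
By \eqref{eq:local},
\[
\E S'_m\approx\sum_\ell\E[U_\ell A'_\ell],\qquad\E(S'_m)^2\approx\sum_\ell\Big(2\,\E[U_\ell A'_\ell S'_{\ell-1}]+\E\big[(U_\ell A'_\ell)^2\big]\Big).
\]
The $\ell$th terms do not mention $S'_\ell$, so set its probe to zero. The run now sees only $X'$ and $U^{\le\ell-1}$. Given these and $\mathcal F$, the variable $U_\ell$ has mean zero. Hence all terms linear in $U_\ell$ vanish, and \eqref{eq:var} gives
\begin{equation}\label{eq:out}
\E S'_m\le\frac1{100n},\qquad\E(S'_m)^2\le3m(1+\ln n).
\end{equation}

\paragraph{The contradiction.}
Use $U$ as the only nonzero probe, and use the same chains in the runs on $X$ and $X'$. Condition on $X$, $X'$, $U$, the chains and their secret keys. The two runs have the same loss program and neighboring data sets, and the readout is a fixed function of the output of $\alg$. Apply \eqref{eq:dp}, remove the conditioning, and insert \eqref{eq:in} and \eqref{eq:out}:
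\[
\frac m{2N}\le\frac1{100n}+2\eps\sqrt{3m(1+\ln n)}+2\delta m(N+1).
\]
Since $\delta\le1/n^2$ and $N\le n/8$, the first and last terms on the right sum to at most $m/(10N)$. Thus $\sqrt m\le9\eps N\sqrt{1+\ln n}$. This contradicts \eqref{eq:long}, because $\lambda\ge C_1\log n$.
\end{proof}

Two known upper bounds apply to our instances. DP-SPIDER, started at the origin, runs in polynomial time and has expected error $O((\sqrt{d\ln(1/\delta)}/\eps n)^{2/3})$ \citep{ABG}. The warm-start algorithm has expected error $\widetilde O(d^{2/3}\sqrt{\ln(1/\delta)}/\eps n)$ \citep[Corollary~4.3]{LUW}.

\begin{corollary}[Optimal Efficient Rate and Computational Gap]\label{cor:gap}
Suppose Assumption~\ref{ass} holds. Let $\eps\le1$, $\delta=n^{-c}$ for a constant $c\ge2$, and $\log^{C+1}n\le d\le(\eps n)^2$.
\begin{enumerate}
\item The optimal rate for polynomial-time $(\eps,\delta)$-DP algorithms is $\widetilde\Theta((\sqrt d/\eps n)^{2/3})$.
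\item If $d$ and $\eps n/d$ are both $n^{\Omega(1)}$, then the rate $\widetilde O(d^{2/3}/\eps n)$ is attainable, but only in time $\exp(n^{\Omega(1)})$ on instances of polynomial size.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, take $T=n^{O(1)}$ in Theorem~\ref{thm:main}. For the second, the ratio of the two rates is $\widetilde\Omega((\eps n/d)^{1/3})$. So the theorem forces $\log^C\max\{T,n\}\ge\min\{d,\widetilde\Omega((\eps n/d)^{1/3})\}$.
\end{proof}

\section{Hardness for Non-Convex Population Losses}\label{sec:pop}
We use the following fact \citep[Lemma~4.14]{BNSV}. Let $\eps\le1$ and $n'\ge2n$. Running an $(\eps,\delta)$-DP algorithm on $n$ records drawn with replacement from a data set of size $n'$ is $(\eps',4e^{\eps'}\delta n/n')$-DP, where $\eps'=6\eps n/n'$.

\begin{corollary}[Stationary Points of Population Loss]\label{cor:pop}
Under Assumption~\ref{ass}, there is a constant $C$ for which the following holds. Let $T\ge n\ge C$, $0<\eps\le1$, $\delta\le1/(12n)^2$, and $\log^CT\le d\le(\eps n)^2$. For every $(\eps,\delta)$-DP algorithm $\alg$ that runs in time $T$ on inputs of size at most $n^C$, there are a $1$-Lipschitz, $1$-smooth loss and a distribution $\mathcal P$ such that $F$ has a minimizer in the unit ball and
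\[
\E_{X\sim\mathcal P^n}\|\nabla F(\alg(X))\|\ge\frac1{\log^CT}\Big(\frac{\sqrt d}{\eps n}\Big)^{2/3}.
\]
\end{corollary}
\begin{proof}
Given $12n$ records, run $\alg$ on $n$ independent draws from their empirical distribution. This is $(\eps,\delta)$-DP and takes time $T^{O(1)}$. The population loss of that distribution is the empirical loss of the $12n$ records. Apply Theorem~\ref{thm:main} and enlarge $C$.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass}, the exponent $2/3$ is the right one for efficient private non-convex empirical optimization. Better rates exist, but any polynomial improvement in polynomial dimension costs $\exp(n^{\Omega(1)})$ time. Further progress by efficient algorithms must therefore use structure in the loss, as \citet{LUW} do for quasar-convex and Kurdyka--{\L}ojasiewicz functions.

Three questions remain. First, our instances are easy with unlimited time, so they say nothing about the information-theoretic rate. Second, our losses do not have Lipschitz Hessians, and we do not know whether the bound persists under that extra condition. Third, obfuscation is used only to authenticate certificates, and a weaker assumption may suffice.

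\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{ACD} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Arora et~al.(2023)]{ABG} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah. Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}, 2023.
\bibitem[Bassily et~al.(2014)]{BST} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. \emph{FOCS}, 2014.
\bibitem[Bitansky et~al.(2015)]{BPR} N.~Bitansky, O.~Paneth, and A.~Rosen. On the cryptographic hardness of finding a Nash equilibrium. \emph{FOCS}, 2015.
\bibitem[Boneh and Shaw(1998)]{BS} D.~Boneh and J.~Shaw. Collusion-secure fingerprinting for digital data. \emph{IEEE Transactions on Information Theory}, 1998.
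\bibitem[Boneh and Zhandry(2014)]{BZ} D.~Boneh and M.~Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. \emph{CRYPTO}, 2014.
\bibitem[Bun et~al.(2014)]{BUV} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[Bun et~al.(2015)]{BNSV} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. \emph{FOCS}, 2015.
\bibitem[Bun and Zhandry(2016)]{BunZ} M.~Bun and M.~Zhandry. Order-revealing encryption and the hardness of private learning. \emph{TCC}, 2016.
\bibitem[Daskalakis et~al.(2009)]{DGP} C.~Daskalakis, P.~Goldberg, and C.~Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 2009.
\bibitem[Datta et~al.(2025)]{DJJ} P.~Datta, A.~Jain, Z.~Jin, A.~Korb, S.~Mathialagan, and A.~Sahai. Incrementally verifiable computation for NP from standard assumptions. \emph{CRYPTO}, 2025.
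\bibitem[Deligkas et~al.(2022)]{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. \emph{FOCS}, 2022.
\bibitem[Dwork et~al.(2006)]{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2009)]{DNRRV} C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum, and S.~Vadhan. On the complexity of differentially private data release. \emph{STOC}, 2009.
\bibitem[Fearnley et~al.(2021)]{FGHS} J.~Fearnley, P.~Goldberg, A.~Hollender, and R.~Savani. The complexity of gradient descent: CLS = PPAD $\cap$ PLS. \emph{STOC}, 2021.
\bibitem[Ganesh et~al.(2023)]{GLOT} A.~Ganesh, D.~Liu, S.~Oh, and A.~Thakurta. Private (stochastic) non-convex optimization revisited: Second-order stationary points and excess risks. \emph{NeurIPS}, 2023.
\bibitem[H{\aa}stad et~al.(1999)]{HILL} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 1999.
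\bibitem[Herlihy and Shavit(1999)]{HS} M.~Herlihy and N.~Shavit. The topological structure of asynchronous computability. \emph{Journal of the ACM}, 1999.
\bibitem[Hub\'a\v{c}ek and Yogev(2017)]{HY} P.~Hub\'a\v{c}ek and E.~Yogev. Hardness of continuous local search: Query complexity and cryptographic lower bounds. \emph{SODA}, 2017.
\bibitem[Jain et~al.(2021)]{JLS} A.~Jain, H.~Lin, and A.~Sahai. Indistinguishability obfuscation from well-founded assumptions. \emph{STOC}, 2021.
\bibitem[Kalai et~al.(2014)]{KRR} Y.~Kalai, R.~Raz, and R.~Rothblum. How to delegate computations: The power of no-signaling proofs. \emph{STOC}, 2014.
\bibitem[Liu and Talwar(2024)]{LT} D.~Liu and K.~Talwar. Adaptive batch size for privately finding second-order stationary points. arXiv:2410.07502, 2024.
\bibitem[Lowy et~al.(2023)]{LGR} A.~Lowy, A.~Ghafelebashi, and M.~Razaviyayn. Private non-convex federated learning without a trusted server. \emph{AISTATS}, 2023.
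\bibitem[Lowy et~al.(2024)]{LUW} A.~Lowy, J.~Ullman, and S.~Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. \emph{ICML}, 2024. arXiv:2402.11173.
\bibitem[Lowy and Liu(2025)]{LL} A.~Lowy and D.~Liu. Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. arXiv:2506.12994, 2025.
\bibitem[Peter et~al.(2024)]{PTU} N.~Peter, E.~Tsfadia, and J.~Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. \emph{COLT}, 2024.
\bibitem[Sahai and Waters(2014)]{SW} A.~Sahai and B.~Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. \emph{STOC}, 2014.
\bibitem[Tardos(2003)]{Tar} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{STOC}, 2003.
\bibitem[Tran and Cutkosky(2022)]{TC} H.~Tran and A.~Cutkosky. Momentum aggregation for private non-convex ERM. \emph{NeurIPS}, 2022.
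\bibitem[Ullman(2013)]{Ull} J.~Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. \emph{STOC}, 2013.
\bibitem[Valiant(2008)]{Val} P.~Valiant. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. \emph{TCC}, 2008.
\bibitem[Xu et~al.(2026)]{XTD} D.~Xu, Y.~Tao, M.~Ding, C.~Fan, and D.~Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Further Discussion of Related Work}\label{app:related}

\paragraph{Private Stationary Points.}
The exponent $2/3$ recurs in efficient algorithms for second-order, federated and minimax problems \citep{GLOT,LGR,XTD}. The exponential-time warm start has been extended to bilevel problems \citep{LL}. For population losses, see also \citet{LT}. \citet{ABG} pointed to the oracle lower bounds of \citet{ACD} as evidence that noisy gradient methods cannot beat $2/3$. A lower bound in an oracle model does not constrain an algorithm that reads the loss and the records directly, which is the setting of Theorem~\ref{thm:main}.

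\paragraph{Computational Hardness in Privacy.}
The link between tracing and the hardness of private computation is due to \citet{DNRRV}. \citet{BZ} instantiated it with obfuscation, and \citet{BunZ} separated efficient private and non-private PAC learning. Closest to our argument is \citet{Ull}, who combined fingerprinting codes with encryption to show that about $n^2$ counting queries are hard to answer privately. There, all the answers are released. Here the output is much shorter than the fingerprinting code. Our column distribution and score are variants of the codes of \citet{BS} and \citet{Tar}. Padding with constant columns for robustness follows \citet{BUV} and \citet{PTU}.

\paragraph{Certificates.}
Section~\ref{sec:chain} is a special case of incrementally verifiable computation \citep{Val}, for which \citet{DJJ} give general constructions from obfuscation. Our soundness proof uses the punctured-programs method of \citet{SW}, in the style of \citet{BPR}. Reasoning about a long computation through a few encrypted probes follows the no-signaling approach of \citet{KRR}.

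\paragraph{Hardness of Local Search.}
\citet{HY} and \citet{FGHS} prove hardness of continuous local search at super-polynomially small accuracy. At our accuracy the non-private problem is easy, and PPAD-hardness serves only to hide unwanted stationary points. The sampling in \eqref{eq:quantile} resembles the averaging device of \citet{DGP}. The obstruction that $\Drop$ avoids is the one behind the impossibility of wait-free set agreement \citep{HS}.

\section{Proof of Lemma~\ref{lem:probe}}\label{app:sound}

\paragraph{Secrecy.}
Given $pk_\iota$ and the $m$ encryptions of probe $\iota$, a circuit of size $T^{O(1)}$ can sample the rest of the experiment and compute $V_j$ and the other two readouts. It does not need $sk_\iota$. These three quantities take $n^{O(1)}$ values, so the optimal statistical test between two of their laws is also a small circuit. Changing the $m$ plaintexts one at a time therefore changes their law by $O(m2^{-\lambda})$ in total variation.

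\paragraph{Consistency.}
Let $I_{t,j}$ be the set of ciphertext triples whose plaintext is
\[
\sum_{t'\le t}a_{t'}\big(v^1_{(j,t')},v^2_{(j,t')},v^3_{(j,t')}\big)
\]
for some signs $a_{t'}$, each occurring in column $(j,t')$ of $X$. There are at most $(2K(N+1)+1)^3$ such plaintexts. So a circuit of size $n^{O(1)}$ containing $sk_1,sk_2,sk_3$ decides membership in all the sets $I_{t,j}$.

Call it a \emph{forgery} if some output is accepted by the published $\Ver$ at level $K$ of chain $j$ although its ciphertext is not in $I_{K,j}$. This event is efficiently testable with those three keys. If no forgery occurs, then the vector $a$ of part (a) exists. We bound the probability of forgery in two steps.

First, replace $L_{\ell,a}$ by an encryption of $1$ whenever the sign $a$ does not occur in column $\ell$. The circuit receives neither these tokens nor $sk_0$, so the probability changes by $O(m2^{-\lambda})$. No exponent opens a replaced lock. Hence a successful call to $\Nxt$ now maps $I_{t-1,j}$ into $I_{t,j}$.

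Second, fix the ElGamal keys, the locks and the $E_\ell$. Order the triples $\omega=(t,j,\ct)$ with $t\ge1$ lexicographically; there are at most $m2^{b_0}$ of them. Let $P_\omega$ be the circuit in which $\Ver$, including the copy inside $\Nxt$, also rejects every triple $(t',j',\ct')<\omega$ with $\ct'\notin I_{t',j'}$. Let $P_{\omega+}$ do the same for triples $\le\omega$. All circuits here, including the original, are padded to one size $n^{O(1)}$.

If $\ct\in I_{t,j}$, then $P_\omega$ and $P_{\omega+}$ are equivalent. Suppose that $\ct\notin I_{t,j}$. In both circuits, $\Ver$ accepts only members of $I_{t-1,j}$ at level $t-1$ of chain $j$. So $\Nxt$ never evaluates $\PRF$ at $\omega$. We pass from $P_\omega$ to $P_{\omega+}$ by four changes.
\begin{enumerate}
\item Use the key punctured at $\omega$, and store $y=\PRG(\PRF(\omega))$ for the test at $\omega$. The function computed is the same, so the obfuscations are indistinguishable.
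\item Replace $\PRF(\omega)$ by a uniform seed, using puncturability.
\item Replace $y$ by a uniform string, using the security of $\PRG$.
\item Except with probability $2^{-\lambda'}$, the string $y$ is outside the range of $\PRG$. The circuit is then equivalent to $P_{\omega+}$, so we may obfuscate $P_{\omega+}$ instead.
\end{enumerate}
Each triple changes the probability of forgery by $O(2^{-\lambda'})$. The total change is $O(m2^{b_0-\lambda'})=O(m2^{-2\lambda})$. The last circuit rejects every ciphertext outside $I_{K,j}$ at level $K$, so there forgery is impossible. The original probability is therefore $O(m2^{-\lambda})$. \qed

\end{document}
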